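# The Query Complexity of High-Order Langevin Monte Carlo Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dang, Gürbüzbalaban, Islam, Yao and Zhu approximate the $P$-th order Langevin dynamics in a number of steps whose exponent in the dimension $d$ tends to zero as $P$ grows. Their scheme is handed an accurate Taylor polynomial of the potential, of some degree $\alpha$. We determine what a root-mean-square error $\epsilon$ costs when derivatives must be queried. Up to logarithms, the cost is $\min\{\sqrt\alpha,(d/\epsilon^2)^{1/3}\}$ whenever $d^{-1/4}\le\epsilon\le1$ and $\alpha\ge(d/\epsilon^2)^{2/(2P-1)}$. The upper bound uses only gradients. The lower bound holds for adaptive randomized algorithms that see the whole Brownian path and query derivatives of any fixed order. If the $k$-th derivative of the potential is bounded by $\Lambda^k(k!)^\beta$, the cost at fixed accuracy is $d^{\min\{1/(4-4\beta),\,1/3\}}$ up to logarithms, for every $P\ge3$.

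## 1. Introduction

A standard way to sample a density $\mu(\theta)\propto e^{-U(\theta)}$ on $\mathbb R^d$, such as a Bayesian posterior, is to simulate a diffusion that preserves it. The simplest choice is the overdamped dynamics $d\theta=-\nabla U(\theta)dt+\sqrt2\,dB$. The underdamped dynamics puts the noise into a velocity, which makes the path of $\theta$ smoother. For smooth and strongly convex $U$, accuracy $\epsilon$ then takes $\widetilde O(\sqrt d/\epsilon)$ gradients [CCBJ18], or $\widetilde O((d/\epsilon^2)^{1/3})$ with a randomized midpoint [SL19]. Cao, Lu and Wang [CLW21] proved that the latter rate is optimal for strong approximation. Their hard potentials have rapidly oscillating Hessians, so their result leaves room for gains from smoothness.

The *$P$-th order Langevin dynamics* moves the noise further from $\theta$:

$$
\begin{aligned}
d\theta&=v_1\,dt,\qquad dv_1=(-\nabla U(\theta)+\gamma v_2)\,dt,\\
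dv_n&=\gamma(v_{n+1}-v_{n-1})\,dt,\qquad 2\le n\le P-2,\\
dv_{P-1}&=-\gamma(v_{P-2}+v_{P-1})\,dt+\sqrt{2\gamma}\,dB.
\end{aligned}\tag{1}
$$

Mou et al. [MMW+21] treated $P=3$ and conjectured further gains at higher orders. For general potentials with derivatives bounded in operator norm, their bounds and those of [MZLL25] grow like $\sqrt d$. Dang et al. [DGI+25] give a scheme with $\widetilde O((d/\epsilon^2)^{1/\mathcal R})$ steps, where $\mathcal R=4$ for $P=3$ and $\mathcal R=2P-1$ for $P\ge4$. (They print $\epsilon^{-1/(2\mathcal R)}$, but their stepsize gives $\epsilon^{-2/\mathcal R}$.)

That scheme replaces $U$ by its Taylor polynomial at the origin, of a degree $\alpha$ fixed by their Condition H2. The polynomial has $\binom{d+\alpha}{\alpha}$ coefficients, and $\alpha$ does not appear in the step count. We ask how much of the gain remains when access to $U$ is charged for. Table 1 places the answer among earlier results.

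| Reference | Extra smoothness | Access to $U$ | Cost |
|---|---|---|---|
| [SL19, CLW21], $P=2$ | none | gradients | $\widetilde\Theta((d/\epsilon^2)^{1/3})$ |
| [MZLL25] | $P$ derivatives | gradients | $\widetilde O(\sqrt d\,\epsilon^{-1/(P-1)})$ |
| [DGI+25] | H2 | Taylor polynomial | $\widetilde O((d/\epsilon^2)^{1/\mathcal R})$ steps |
| Theorem 2.4 | H2 | derivatives up to order $r$ | $\widetilde\Omega(r^{-1/2}\min\{\sqrt\alpha,(d/\epsilon^2)^{1/3}\})$ |
| Theorem 2.11 | H2 | gradients | $\widetilde O(\min\{\sqrt\alpha+(d/\epsilon^2)^{1/(2P-1)},(d/\epsilon^2)^{1/3}\})$ |

*Table 1. Bounds for smooth and strongly convex potentials, with $d^{-1/4}\le\epsilon\le1$ and $\alpha\ge\log(d/\epsilon)$.*

This paper makes three contributions.

- We show that $N$ queries of order $r$ must satisfy $N^2r\gtrsim\alpha$, until $\sqrt\alpha$ reaches the randomized midpoint rate. Raising $P$ does not help.
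- We attain this bound with gradients alone. The scheme interpolates the gradient along a curved trajectory, a step that [DGI+25, Appendix D] identifies as difficult to analyze.
- We find the exact exponent of $d$ for every factorial growth rate of the derivatives. It is $1/4$ when all derivatives are bounded by one constant. It reaches $1/3$, the value without extra smoothness, already at growth $(k!)^{1/4}$.

The query lower bounds concern strong approximation, which is what the proof in [DGI+25] controls. Sampling in law can be cheaper [CCLZ26a, CCLZ26b], and even takes $d^{o(1)}$ queries at constant total variation accuracy [OAI26].

Several tools come from earlier work. Averaging over a prior is Bakhvalov's method (see [Nov88]), and our prior is built from the spherical $p$-spin model [CS92]. Our use of tensor powers is related to the Schur product technique for quadrature [HKNV21]. Picard iteration with interpolation is used in [LSV18, MZLL25, CCLZ26a]; the last paper gets its regularity in time from Gaussian smoothing. We get it from a Markov–Bernstein inequality of the kind known for Gaussian and product measures [EI20, Kos26].

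Section 2 sets up the problem. Sections 2.1 and 2.2 give the lower and upper bounds, Section 2.3 combines them, and Section 3 concludes. The technical lemmas are proved in the appendices.

## 2. Main Results

Fix $P\ge3$ and $0<m<1<L$. Any pair $m<L$ can be brought to this form by rescaling space and time. Let $\epsilon\in(0,1]$ and put
$$\ell=\lceil\log(d/\epsilon)\rceil,\qquad L_k(U)=\sup_x\|\nabla^kU(x)\|_{\rm op}.$$
We write $|\cdot|$ for the Euclidean or Hermitian norm of a vector or tensor, and $\|\cdot\|$ for the $L^2$ norm. Constants $c,C$ depend only on $m,L,\gamma,P$ and the constant $C_*$ below, and $d$ is assumed to exceed such a constant. Tildes hide powers of $\ell$.

**Condition H1.** $U\in C^2(\mathbb R^d)$, $\nabla U(0)=0$ and $mI_d\le\nabla^2U\le LI_d$.

Write $x=(\theta,v_1,\dots,v_{P-1})$, and let $J_b$ be the Jacobian of the drift of (1). The invariant law is $\nu=\mu\otimes\mathcal N(0,I_{(P-1)d})$.

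**Theorem 2.1** ([Mon23, Lemma 8 and Theorem 9]; see [DGI+25, Theorem 2.1])**.** *There is $\gamma_0(L,P)$ with the following property. For $\gamma\ge\gamma_0$ there are $\rho>0$ and a positive definite $M=M_0\otimes I_d$, with $\rho$ and $M_0$ depending only on $m,L,\gamma,P$, such that under H1,*
$$MJ_b+J_b^\top M\le-2\rho M\quad\text{everywhere}.\tag{2}$$

We assume $\gamma\ge\gamma_0$ and write $|x|_M^2=x^\top Mx$. Let $B$ be a two-sided Brownian motion. By (2), the solution started from $0$ at time $-T$ converges in $L^2$ as $T\to\infty$. The limit $x_U(t)$ is a function of the past increments of $B$ and has law $\nu$. The limits for different potentials are jointly stationary.

A *query of order $r\ge1$* at $z$ returns $(U,\nabla U,\dots,\nabla^rU)(z)$. An *algorithm* sees all of $B$ and an independent random seed, makes $N$ adaptive queries, and outputs $\hat\theta$. Its rules are arbitrary measurable maps. For a class $\mathcal F$ of potentials, let $N_r(\mathcal F,\epsilon)$ be the least $N\ge1$ for which some algorithm achieves
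$$\sup_{U\in\mathcal F}\|\hat\theta-\theta_U(0)\|\le\epsilon.\tag{3}$$

**Remark 2.2.** After a shift of time, the discretization estimate of [DGI+25, Section 2.2] is a bound of the form (3). Such a bound implies $\mathrm{Wass}_2(\mathrm{Law}(\hat\theta),\mu)\le\epsilon$.

Fix any constant $C_*\ge70L/m^2$.

**Condition H2.** $U\in C^{\alpha+1}(\mathbb R^d)$ and
$$\frac{L_{\alpha+1}(U)}{\alpha!}\big(C_*(d+2\alpha)\big)^{\alpha/2}\le\epsilon .$$

Let $\mathcal F_\alpha$ be the class of potentials satisfying H1 and H2.

**Remark 2.3.** This is Condition H2 of [DGI+25] with three adjustments. The stepsize is expressed through $\epsilon$, the constant $C_*$ replaces their moment constant, and we use $L_{\alpha+1}$, which is the derivative that controls the Taylor remainder of $\nabla U$. Our lower bounds hold for every $C_*>0$.

### 2.1. A Lower Bound for Queries of Any Order

#### 2.1.1. The lower bound

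**Theorem 2.4.** *For all $\alpha\ge\ell$ and $r\ge1$,*
$$N_r(\mathcal F_\alpha,\epsilon)\ge\frac c{\sqrt r}\min\Big\{\sqrt\alpha,\ \sqrt d,\ \Big(\frac d{\epsilon^2\log d}\Big)^{1/3}\Big\}.$$

The scheme of [DGI+25] is the extreme case $N=1$, $r=\alpha$. In that case the order cannot be lowered by more than a constant factor, even for sampling in law.

**Proposition 2.5.** *Let $\ell\le\alpha\le d$. A query of order $\alpha$ at the origin determines $\theta_U(0)$ on $\mathcal F_\alpha$ to within $C\epsilon/d$ in $L^2$. A sampler that uses only a query of order $r\le c\alpha$ at the origin has $\mathrm{Wass}_2$ error greater than $1$ for some $U\in\mathcal F_\alpha$.*

#### 2.1.2. Derivation of the hard potentials

We seek a potential whose gradient decorrelates along the trajectory in time $p^{-1/2}$, although its Taylor degree is only $O(p)$. Set
$$\psi(x)=\sin(\lambda|x|)\frac x{|x|},\qquad\lambda=\frac\pi{2\sqrt d}.$$
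This map is entire, takes $\mathbb R^d$ into the unit ball, and takes typical Gaussian points close to the unit sphere.

Let $\Phi=\psi^{\otimes p}$, and let $G$ be a standard Gaussian element of $\mathcal H=(\mathbb R^d)^{\otimes p}$. Define
$$U_G=U_0+f_G,\qquad U_0(x)=\tfrac12|x|^2,\qquad f_G=a\langle G,\Phi\rangle,\qquad a=\frac{\delta\sqrt d}{50C_0\,p\sqrt{\log p}}.$$
Here $\delta\le\min\{1-m,L-1\}$ is a small constant chosen below, and $C_0$ comes from Lemma 2.7.

The derivative $D\psi(x)$ is symmetric, with eigenvalue $\lambda\cos(\lambda|x|)$ along $x$ and $\sin(\lambda|x|)/|x|$ on $x^\perp$. Hence $\|D\psi\|_{\rm op}\le\lambda$. Put $\kappa=\langle\psi(x),\psi(x')\rangle$. Differentiating $\kappa^j$ gives, for $2\le j\le d$,
$$
\begin{aligned}
\langle\nabla\psi^{\otimes j}(x),\nabla\psi^{\otimes j}(x')\rangle={}&j\kappa^{j-1}\operatorname{tr}\big(D\psi(x)D\psi(x')\big)\\
&+j(j-1)\kappa^{j-2}\langle D\psi(x)\psi(x'),D\psi(x')\psi(x)\rangle .
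\end{aligned}\tag{4}
$$
The absolute value of (4) is at most $j\lambda^2(d+j)|\kappa|^{j-2}\le5j|\kappa|^{j-2}$.

Let $A_0\otimes I_d$ be the drift matrix of (1) for $U_0$, and let $w(t)$ be the $(\theta,v_1)$ entry of $e^{tA_0}$. By (2), $w$ decays exponentially. Also $w(t)=t+O(t^2)$, so we can fix a compact interval $I\subset(0,\infty)$ on which $w>0$. Put
$$X_t=\theta_{U_0}(-t),\qquad\kappa_{st}=\langle\psi(X_s),\psi(X_t)\rangle,$$
$$y=\int_0^\infty w(t)\nabla\Phi(X_t)\,dt,\qquad y_S=\int_S\nabla\Phi(X_t)\,dt\quad(S\subset I\text{ measurable}).$$
Thus $y=(y_1,\dots,y_d)$ and $y_S$ belong to $\mathcal H^d$ and do not depend on $G$.

#### 2.1.3. Proofs

The next three lemmas and Proposition 2.5 are proved in Appendix A.

**Lemma 2.6.** *Let $H$ be a real homogeneous polynomial of degree $p\ge2$ with $|H(z)|\le|z|^p$ on $\mathbb C^d$. Define $\psi$ with any $0<\lambda\le\pi/(2\sqrt d)$, and put $f=\frac{\delta d}{50p}H\circ\psi$. Then*
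$$L_k(f)\le\delta\Big(\frac{100\,p\min\{k,p\}}d\Big)^{(k-2)/2},\qquad k\ge2.\tag{5}$$
*In particular $U_0+f$ satisfies H1. It belongs to $\mathcal F_\alpha$ if $\alpha\ge\ell$ and $p\le c\min\{\alpha,d\}$.*

**Lemma 2.7.** *For an absolute constant $C_0$, the event*
$$\mathcal E=\big\{|\langle G,z^{\otimes p}\rangle|\le C_0\sqrt{d\log p}\;|z|^p\text{ for all }z\in\mathbb C^d\big\}$$
*has probability at least $0.99$. On $\mathcal E$, Lemma 2.6 applies to $f_G$.*

**Lemma 2.8.** *There are constants $p_0,c_1,C_1$, independent of $\delta$, such that the following holds for $p_0\le p\le c_1d$ and $1\le q\le p$. We have $\mathbb E|y|^2\le C_1\sqrt p$, and with probability at least $1/2$ the path $X$ satisfies:*

*(a) $|y|^2\le C_1\sqrt p$, and $|y_S|^2\le C_1\sqrt p$ for all $S\subset I$;*

*(b) $\iint_{I^2}\kappa_{st}^{2q}\,ds\,dt\le C_1/\sqrt q$;*

*(c) $\langle y,y_S\rangle\ge c_1\sqrt p$ for all $S\subset I$ with $|S|\ge|I|/2$.*

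Since $f_G$ is entire, clustered queries reveal information about distant points, and the usual argument with disjoint bumps is unavailable. The following lemma replaces it by a rank argument.

**Lemma 2.9.** *There is a constant $c_2>0$, independent of $\delta$, with the following property. Let $p=10rq\le d$ and $1\le N\le c_2\sqrt q$, and suppose that (a)–(c) hold. Let $z_1,\dots,z_N$ be arbitrary points, and let $\mathcal W\subset\mathcal H$ be the span of the partial derivatives of $\Phi$ of orders $0,\dots,r$ at these points. Then*
$$\sum_{i=1}^d\operatorname{dist}(y_i,\mathcal W)^2\ge c_2\sqrt p .$$

*Proof.* **Step 1: a subspace containing $\mathcal W$.** Put $n=10r$ and $\phi=\psi^{\otimes q}$, so that $\Phi=\phi^{\otimes n}$. Let $\Pi$ be the orthogonal projection onto the span of $\phi(z_1),\dots,\phi(z_N)$. For $D\subset\{1,\dots,n\}$, let $Q_D$ act as $1-\Pi$ on the factors in $D$ and as $\Pi$ on the others. These are mutually orthogonal projections that sum to the identity. Set $Q=\sum_{|D|\le r}Q_D$.

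A derivative of $\Phi$ of order at most $r$ at $z_j$ is a sum of tensor products in which at least $n-r$ factors equal $\phi(z_j)$. Every $Q_D$ with $|D|>r$ annihilates such a product. So $\mathcal W$ lies in the range of $Q$, and it suffices to bound $|(1-Q)y|$ from below, with $Q$ acting on each component.

**Step 2: most of the path is far from the range of $\Pi$.** Put
$$b_{st}=\langle\phi(X_s),\Pi\phi(X_t)\rangle,\qquad\Sigma=\int_I\phi(X_t)\phi(X_t)^\top dt .$$
By (b), the Hilbert–Schmidt norm satisfies $|\Sigma|^2\le C_1/\sqrt q$. As $\Pi$ has rank at most $N$,
$$\iint_{I^2}b_{st}^2=|\Pi\Sigma\Pi|^2\le\frac{C_1}{\sqrt q},\qquad\int_Ib_{tt}=\operatorname{tr}(\Pi\Sigma)\le\Big(\frac{C_1N}{\sqrt q}\Big)^{1/2}.\tag{6}$$
Let $\sigma\le1/16$ be a constant chosen in Step 3, and let $S=\{t\in I:b_{tt}\le\sigma\}$. If $c_2$ is small in terms of $\sigma$, then (6) gives $|S|\ge|I|/2$. By Cauchy–Schwarz, $|b_{st}|\le\sigma$ on $S^2$.

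**Step 3: testing against $y_S$.** Expand $\langle\nabla\Phi(X_s),Q\nabla\Phi(X_t)\rangle$ over $D$ and over the two differentiated factors. There are at most $n^22^n$ terms. In each, at least $n-r-2$ factors are undifferentiated and outside $D$, and each of these contributes $b_{st}$. We have $|\phi|\le1$, and $|\nabla\phi|^2\le5q$ by (4). Hence
$$|\langle\nabla\Phi(X_s),Q\nabla\Phi(X_t)\rangle|\le5q\,n^22^n|b_{st}|^{n-r-2}.$$
Now $n^2\le2^n$ and $n-r-4\ge n/2$. Integrating over $S^2$ and using (6),
$$|Qy_S|^2\le5C_1(4\sqrt\sigma)^n\sqrt q\le20C_1\sqrt\sigma\sqrt p .$$
By (c) and (a),
$$c_1\sqrt p\le\langle y,y_S\rangle\le|(1-Q)y|\,|y_S|+|y|\,|Qy_S|\le\sqrt{C_1}\,p^{1/4}|(1-Q)y|+\sqrt{20}\,C_1\sigma^{1/4}\sqrt p .$$
Choose $\sigma$ so that the last term is at most $c_1\sqrt p/2$. Then $|(1-Q)y|^2\ge c_1^2\sqrt p/(4C_1)$. ∎

**Proposition 2.10.** *Let $\delta$ be a sufficiently small constant. Suppose $p=10rq$, $p_0\le p\le c_1d$ and $1\le N\le c_2\sqrt q$. If an algorithm with $N$ queries of order $r$ has error at most $\epsilon$ on $U_G$ for all $G\in\mathcal E$, then*
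$$\epsilon^2\ge\frac{c\,d}{p^{3/2}\log p}.$$

*Proof.* **Step 1: linearization.** Fix $G\in\mathcal E$. The process $\Delta=\theta_{U_G}-\theta_{U_0}$ is stationary. Variation of constants from time $-T$, with $T\to\infty$, gives
$$\Delta(0)=-\int_0^\infty w(t)\nabla f_G(\theta_{U_G}(-t))\,dt .$$
Let $Y=\int_0^\infty w(t)\nabla f_G(X_t)\,dt$, so that $Y_i=a\langle G,y_i\rangle$. Put $\delta'=\delta\int_0^\infty|w|$, and take $\delta'\le1/2$. Since $L_2(f_G)\le\delta$, we have $\|\Delta(0)+Y\|\le\delta'\|\Delta(0)\|$, and therefore $\|\Delta(0)+Y\|\le2\delta'\|Y\|$.

Set $\hat Y=X_0-\hat\theta$. Averaging over $G$, independent of $B$ and the seed, Lemma 2.8 gives
$$\mathbb E\big[|\hat Y-Y|^2\mathbf 1_{\mathcal E}\big]\le2\epsilon^2+8\delta'^2C_1a^2\sqrt p .\tag{7}$$

**Step 2: conditioning.** Run the algorithm on $U_G$ without restricting $G$ to $\mathcal E$, and condition on $B$ and the seed. Each answer is an affine function of $G$ that is selected by the earlier answers. By induction, given all answers, $G$ is Gaussian with covariance equal to the projection onto $\mathcal W^\perp$. So $Z=Y-\hat Y$ is conditionally Gaussian. When (a)–(c) hold, Lemma 2.9 shows that its conditional second moment is at least $c_2a^2\sqrt p$.

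Every Gaussian vector, centered or not, satisfies $\mathbb E|Z|^4\le3(\mathbb E|Z|^2)^2$. By the Paley–Zygmund inequality, $|Z|^2\ge c_2a^2\sqrt p/2$ then has conditional probability at least $1/12$. This event and $\mathcal E$ thus hold together with probability at least $\frac1{24}-\frac1{100}\ge\frac1{32}$.

The left side of (7) is therefore at least $c_2a^2\sqrt p/64$. Fix $\delta$ so that $8\delta'^2C_1\le c_2/128$. Then $\epsilon^2\ge c\,a^2\sqrt p$, which is the claim. ∎

*Proof of Theorem 2.4.* Let $N=N_r(\mathcal F_\alpha,\epsilon)$ be finite. Take $q=C_2N^2$ and $p=10rq$, where the integer $C_2$ is so large that $N\le c_2\sqrt q$ and $p\ge p_0$. Suppose $p\le c\min\{\alpha,d\}$. Then $U_G\in\mathcal F_\alpha$ on $\mathcal E$, and Proposition 2.10 gives $p\ge c(d/(\epsilon^2\log d))^{2/3}$. In every case, therefore,
$$10C_2\,rN^2=p\ge c\min\big\{\alpha,\ d,\ (d/(\epsilon^2\log d))^{2/3}\big\}.\qquad∎$$

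### 2.2. $P$-th Order Langevin Monte Carlo Algorithms Using Only Gradients

#### 2.2.1. The upper bound

**Theorem 2.11.** *(i) If $\ell\le\alpha\le d/(2\ell)$, the scheme (10) below achieves (3) on $\mathcal F_\alpha$ with at most*
$$C\ell^2\big(\sqrt\alpha+(d/\epsilon^2)^{1/(2P-1)}\big)$$
*gradient queries.*

*(ii) Under H1 alone, the scheme (11) achieves (3) with at most $C\ell(d/\epsilon^2)^{1/3}$ gradient queries.*

Part (ii) adapts [SL19] to the dynamics (1).

#### 2.2.2. Derivation of the discretization schemes

Write the drift of (1) as $Ax-\iota\nabla U(\theta)$, where $\iota$ inserts a vector into the $v_1$ block. One exact step of length $\eta$ is
$$x(\eta)=e^{\eta A}x-\int_0^\eta e^{(\eta-s)A}\iota\nabla U(\theta(s))\,ds+\xi,$$
where $\xi$ is a Wiener integral that depends on neither $x$ nor $U$.

Deleting the friction $-\gamma v_{P-1}$ and the noise from (1) gives an ordinary differential equation, with linear part $\bar A$ and solution $\bar x(t)$. Its vector field is divergence free and conserves $U(\theta)+|v|^2/2$, so its flow preserves $\nu$. We will interpolate $\bar g(t)=\nabla U(\bar\theta(t))$.

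Let $\mathcal I$ denote polynomial interpolation at the $\ell$ Gauss–Legendre nodes $t_i$ of $[0,\eta]$. Their weights $\omega_i$ are positive and are normalized to sum to $1$. Put $|g|_\eta^2=\eta^{-1}\int_0^\eta|g|^2$. Exactness of the quadrature gives
$$|\mathcal Ig|_\eta^2=\sum_i\omega_i|g(t_i)|^2,\qquad\int_0^\eta\mathcal Ig=\eta\sum_i\omega_ig(t_i).\tag{8}$$

Let $\vartheta[x,g](t)$ be the $\theta$ block of $e^{t\bar A}x-\int_0^te^{(t-s)\bar A}\iota g(s)\,ds$. It is linear in $(x,g)$, and for $t\le\eta\le1$,
$$|\vartheta[x,g](t)-\theta|\le C(\eta|x|+\eta^2|g|_\eta).\tag{9}$$
Define $g_x^0=0$ and $g_x^{j+1}=\mathcal I\big[\nabla U(\vartheta[x,g_x^j])\big]$. The first scheme is
$$x^{(k+1)}=\Psi(x^{(k)})+\xi_k,\qquad\Psi(x)=e^{\eta A}x-\int_0^\eta e^{(\eta-s)A}\iota\,g_x^P(s)\,ds .\tag{10}$$
It uses $P\ell$ gradients per step. As in [DGI+25], each transition is Gaussian with a fixed covariance.

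The second scheme draws a fresh uniform $\tau\in[0,\eta]$ at each step and replaces $\Psi$ by
$$\Psi_\tau(x)=e^{\eta A}x-\eta\,e^{(\eta-\tau)A}\iota\nabla U(\theta+\tau v_1).\tag{11}$$
Both schemes start from $x^{(0)}=0$ at time $-k^*\eta$, take the $\xi_k$ from $B$, and output $\theta^{(k^*)}$.

#### 2.2.3. Proofs

The following lemmas are proved in Appendix B. The first says that the force varies on the time scale $\alpha^{-1/2}$, although the particle has speed $\sqrt d$.

**Lemma 2.12.** *Let $U\in\mathcal F_\alpha$ with $\ell\le\alpha\le d/(2\ell)$, let $\eta\le c/\sqrt\alpha$, and let $\bar x(0)\sim\nu$. There is a random polynomial $T$ of degree less than $\ell$ such that $\sup_{t\le\eta}\|\bar g(t)-T(t)\|\le C\epsilon/\sqrt d$.*

**Lemma 2.13.** *Under H1, if $x(0)=\bar x(0)\sim\nu$ and $\eta\le c$, then $\sup_{t\le\eta}\|\theta(t)-\bar\theta(t)\|\le C\sqrt d\,\eta^{P-1/2}$.*

*Proof of Theorem 2.11.* **Step 1: contraction.** Let $\eta\le c$ and $\Delta=x-x'$. By (8), (9) and induction, $|g_x^j-g_{x'}^j|_\eta\le C|\Delta|$ for all $j\le P$. So the points at which $g_x^P$ and $g_{x'}^P$ evaluate $\nabla U$ differ by $\theta-\theta'+O(\eta|\Delta|)$. The second identity in (8) now gives
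$$\Psi(x)-\Psi(x')=\Delta+\eta\bar J\Delta+O(\eta^2|\Delta|),\tag{12}$$
where $\bar J$ is an average of values of $J_b$. By (2),
$$|\Psi(x)-\Psi(x')|_M^2\le(1-\rho\eta)|\Delta|_M^2 .\tag{13}$$
The same expansion applied to (11) gives (12) and (13) for each $\Psi_\tau$.

**Step 2: proof of (i).** Let $x\sim\nu$, and put $D_j=(\mathbb E|g_x^j-\bar g|_\eta^2)^{1/2}$. Since $\mathcal IT=T$, Lemma 2.12 and (8) give $(\mathbb E|\mathcal I\bar g-\bar g|_\eta^2)^{1/2}\le C\epsilon/\sqrt d$. Since $\bar\theta=\vartheta[x,\bar g]$, (8) and (9) then give
$$D_{j+1}\le C\eta^2D_j+C\epsilon/\sqrt d .$$
Also $D_0^2=\int|\nabla U|^2d\mu=\int\Delta U\,d\mu\le Ld$. Hence $D_P\le C(\sqrt d\,\eta^{2P}+\epsilon/\sqrt d)$. With Lemma 2.13,
$$\|\Psi(x)+\xi-x(\eta)\|\le C\eta\big(\sqrt d\,\eta^{P-1/2}+\epsilon/\sqrt d\big).$$
We apply this along the stationary solution and sum the errors using (13):
$$\|x^{(k^*)}-x_U(0)\|\le C\big(e^{-\rho k^*\eta/2}\sqrt d+\sqrt d\,\eta^{P-1/2}+\epsilon/\sqrt d\big).$$
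It remains to take $\eta=c\min\{\alpha^{-1/2},(\epsilon^2/d)^{1/(2P-1)}\}$ and $k^*=\lceil C\ell/\eta\rceil$.

**Step 3: proof of (ii).** For $x\sim\nu$, write $\Psi_\tau(x)+\xi-x(\eta)=\zeta+\zeta'$, where
$$\zeta=\Psi_\tau(x)-\mathbb E_\tau\Psi_\tau(x),\qquad\zeta'=\int_0^\eta e^{(\eta-s)A}\iota\big[\nabla U(\theta(s))-\nabla U(\theta+sv_1)\big]ds .$$
The $L^2$ norms of $v_1$, $\nabla U(\theta)$ and $\ddot\theta$ are $O(\sqrt d)$. Thus $\|\zeta\|\le C\sqrt d\,\eta^2$ and $\|\zeta'\|\le C\sqrt d\,\eta^3$.

Let $u_k$ be the mean-square error in the norm $|\cdot|_M$ after $k$ steps. The variable $\zeta$ is centered given the current error. By (12) and (13),
$$u_{k+1}\le(1-\rho\eta)u_k+C\eta^3\sqrt{du_k}+Cd\eta^4\le(1-\rho\eta/2)u_k+Cd\eta^4 .$$
So $u_k\le Cd(e^{-\rho k\eta/2}+\eta^3)$. Take $\eta=c(\epsilon^2/d)^{1/3}$ and $k^*=\lceil C\ell/\eta\rceil$. ∎

### 2.3. Optimal Rates for Every $P\ge3$

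**Corollary 2.14.** *Fix $r\ge1$. If $d^{-1/4}\le\epsilon\le1$ and $\alpha\ge(d/\epsilon^2)^{2/(2P-1)}$, then*
$$N_r(\mathcal F_\alpha,\epsilon)=\widetilde\Theta\big(\min\{\sqrt\alpha,\ (d/\epsilon^2)^{1/3}\}\big).$$

*Proof.* Here $\alpha\ge\ell$ and $(d/\epsilon^2)^{1/3}\le\sqrt d$, so Theorem 2.4 gives the lower bound. If $\alpha\le d/(2\ell)$, use the better of the two parts of Theorem 2.11. Otherwise $(d/\epsilon^2)^{1/3}\le\sqrt{2\ell\alpha}$, and part (ii) suffices. ∎

In this range of $\epsilon$, and for $\alpha\ge\ell$, the two theorems also show when the step count of [DGI+25] is attainable as a count of fixed-order queries. This happens if and only if $\alpha=\widetilde O((d/\epsilon^2)^{2/\mathcal R})$.

In [DGI+25], Condition H2 is verified through factorial bounds on the derivatives. For $\beta\ge0$ and $\Lambda>0$, let $\mathcal G_\beta$ be the class of potentials satisfying H1 and
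$$L_k(U)\le\Lambda^k(k!)^\beta\qquad\text{for all }k\ge3 .$$

**Corollary 2.15.** *Fix $\beta,\Lambda,r$ and $\epsilon$. For every $P\ge3$, as $d\to\infty$,*
$$N_r(\mathcal G_\beta,\epsilon)=\begin{cases}\widetilde\Theta\big(d^{1/(4-4\beta)}\big),&0\le\beta\le1/4,\\ \widetilde\Theta\big(d^{1/3}\big),&\beta\ge1/4.\end{cases}$$

*Proof.* Constants may now depend on the fixed parameters. The classes grow with $\beta$, so by Theorem 2.11(ii) it suffices to treat $\beta\le1/4$.

On $\mathcal G_\beta$ we have $L_{\alpha+1}/\alpha!\le\Lambda(2e\Lambda\alpha^{\beta-1})^\alpha$. Hence $\mathcal G_\beta\subset\mathcal F_\alpha$ for $\alpha=\lceil Cd^{1/(2-2\beta)}\rceil$. This $\alpha$ is $O(d^{2/3})$, so Theorem 2.11(i) applies. It gives the upper bound because $1/(2P-1)<1/4$.

For the lower bound, let $G\in\mathcal E$ and $p\le cd^{1/(2-2\beta)}$, so that $c'=10p^{1-\beta}/\sqrt d$ is small. We use $\min\{k,p\}\le k^{2\beta}p^{1-2\beta}$ in (5). For $k\ge3$,
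$$L_k(U_G)\le(c'k^\beta)^{k-2}\le(c')^{k/3}e^k(k!)^\beta\le\Lambda^k(k!)^\beta .$$
So $U_G\in\mathcal G_\beta$. The proof of Theorem 2.4 now gives $rN^2\ge c\min\{d^{1/(2-2\beta)},(d/\log d)^{2/3}\}$. ∎

**Remark 2.16.** A class defined by H1 and finitely many positive, dimension-free bounds on $L_3,\dots,L_s$ contains $\mathcal G_{1/4}$ for small $\Lambda$. Its complexity at fixed accuracy is therefore $\widetilde\Theta(d^{1/3})$, whatever the fixed values of $s$, $r$ and $P$.

## 3. Conclusion

The Taylor degree $\alpha$, which is absent from the step count of high-order Langevin Monte Carlo, governs the number of queries needed for strong approximation. Raising $P$ reduces the term $(d/\epsilon^2)^{1/(2P-1)}$ but leaves the term $\sqrt\alpha$. Under the dimension-free derivative bounds of Corollary 2.15, the order $P=3$ already attains the best exponent of $d$. We have not determined whether the bound $N^2r\gtrsim\alpha$ is attained for $1\ll r\ll\alpha$, nor the exact complexity when $\alpha\ll(d/\epsilon^2)^{2/(2P-1)}$.

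## Appendix A. Details of the Lower Bound

*Proof of Lemma 2.6.* Fix real $x$ and a real unit vector $u$. The function $\sin(\lambda\sqrt s)/\sqrt s$ is entire and bounded in modulus by $\lambda e^{\lambda\sqrt{|s|}}$. Thus $z\mapsto\psi(x+zu)$ is entire of exponential type at most $\lambda$, and its norm is at most $1$ on $\mathbb R$.

Bernstein's inequality [Boa54, Chapter 11] states that $\sup_{\mathbb R}|h'|\le\lambda\sup_{\mathbb R}|h|$ for scalar functions $h$ of this type. Applying it to each real projection of $\psi$ gives $|\partial_u^k\psi|\le\lambda^k$ on $\mathbb R^d$. Expand about $\operatorname{Re}z$ and separate real and imaginary parts to get
$$|\psi(x+zu)|^2\le\cosh^2(\lambda|z|)+\sinh^2(\lambda|z|)=\cosh(2\lambda|z|).$$
Consequently
$$|H(\psi(x+zu))|\le\exp\big(\min\{p\lambda^2|z|^2,\ p\lambda|z|\}\big).$$

Let $k_*=\min\{k,p\}$. On the circle $|z|=k/(\lambda\sqrt{pk_*})$ the last bound is at most $e^k$. Cauchy's estimate and $k!\le k^k$ give
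$$|\partial_u^k(H\circ\psi)|\le(e\lambda\sqrt{pk_*})^k\le(25pk_*/d)^{k/2}.$$
The operator norm of a real symmetric tensor is attained on the diagonal [Ban38]. Multiplying by $\delta d/(50p)$ and using $k_*/2\le2^{k-2}$ proves (5).

H1 follows from $L_2(f)\le\delta$ and $\nabla f(0)=0$. For H2, use $L_{\alpha+1}\le(10p/\sqrt d)^{\alpha-1}$ and $\alpha!\ge(\alpha/e)^\alpha$. The left side of H2 is then at most
$$\sqrt d\,\Big(\frac{10e\sqrt{3C_*}\,p}{\min\{\alpha,d\}}\Big)^\alpha\le\sqrt d\,e^{-\alpha}\le\epsilon.\qquad∎$$

*Proof of Lemma 2.7.* Let $h(z)=\langle G,z^{\otimes p}\rangle$, and let $h^*$ be the maximum of $|h|$ on the complex unit ball. By homogeneity and Cauchy's estimate on discs of radius $1/p$, the function $h$ is $eph^*$-Lipschitz on that ball. So $h^*$ is at most twice the maximum of $|h|$ over a $1/(2ep)$-net, which can be taken of size at most $(1+4ep)^{2d}$. At each net point, the real and imaginary parts of $h$ are centered Gaussians of variance at most $1$. A union bound finishes the proof. ∎

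*Proof of Lemma 2.8.* **Step 1: overlaps.** The process $X$ is centered Gaussian with covariance $\chi(|t-s|)I_d$, where $\chi(t)$ is the $(\theta,\theta)$ entry of $e^{tA_0}$. We have $\chi(t)=1-t^2/2+O(t^3)$, and $\chi(t)\to0$ as $t\to\infty$. Moreover $|\chi(t)|<1$ for $t>0$: otherwise $X_t=\pm X_0$, and $|\chi(jt)|=1$ for every integer $j\ge1$. Hence $1-\chi(t)^2\ge c\min\{t^2,1\}$.

Write $X_t=\chi X_s+\sqrt{1-\chi^2}\,g$, where $\chi=\chi(|t-s|)$ and $g$ is a standard Gaussian independent of $X_s$. Let $g^\perp$ be its component orthogonal to $X_s$. The angle $\varphi$ between $X_s$ and $X_t$ satisfies
$$\sin^2\varphi=(1-\chi^2)\frac{|g^\perp|^2}{|X_t|^2},\qquad\kappa_{st}=\sin(\lambda|X_s|)\sin(\lambda|X_t|)\cos\varphi .\tag{14}$$
By Chebyshev's inequality, the fraction is at least $1/4$ with probability at least $1-C/d$. Therefore
$$\mathbb E|\kappa_{st}|^j\le e^{-cj\min\{(t-s)^2,1\}}+C/d .\tag{15}$$

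Let $W=|w|+\mathbf 1_I$, which is bounded and integrable. By (15),
$$\iint W(s)W(t)\,\mathbb E|\kappa_{st}|^j\,ds\,dt\le C/\sqrt j,\qquad1\le j\le2d .$$
Put $\Gamma_{st}=\langle\nabla\Phi(X_s),\nabla\Phi(X_t)\rangle$. By (4), $|\Gamma_{st}|\le5p|\kappa_{st}|^{p-2}$, so $\iint W(s)W(t)|\Gamma_{st}|$ has expectation at most $C\sqrt p$. This integral dominates $|y|^2$ and every $|y_S|^2$. The bound on $\mathbb E|y|^2$ follows. By Markov's inequality, (a) and (b) hold together with probability at least $3/4$ if $C_1$ is large.

**Step 2: proof of (c).** Put $h(s)=\int_0^\infty w(t)\Gamma_{st}\,dt$, so that $\langle y,y_S\rangle=\int_Sh$. Consider any sequence with $p\to\infty$ and $p/d\to0$. Fix $s\in I$ and $u\in\mathbb R$, and let $t=s+u/\sqrt p$.

We have $|X_t|=\sqrt d+O_{\mathbb P}(1)$, so $\sin(\lambda|X_t|)=1-O_{\mathbb P}(1/d)$, and likewise at $s$. By (14), $p\sin^2\varphi\to u^2$ in probability. Also $\cos\varphi>0$ with probability tending to $1$. Thus $\kappa_{st}^{p-1}\to e^{-u^2/2}$ in probability.

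The matrix $D\psi(x)$ differs from $\frac{\sin(\lambda|x|)}{|x|}I_d$ by a matrix of rank at most one and norm at most $2\lambda$. So the trace in (4) tends to $1$. The second term of (4), divided by $p$, is at most $p\lambda^2\to0$ in absolute value. Hence $\Gamma_{st}/p\to e^{-u^2/2}$ in probability, and in $L^1$ because $|\Gamma_{st}|\le5p$.

By (15), the range $|u|>u_0$ contributes to $h(s)/\sqrt p$ a term of $L^1$ norm at most
$$C\int_{|u|>u_0}e^{-cu^2}du+C\sqrt p\,(e^{-cp}+1/d).$$
Use bounded convergence on $I\times[-u_0,u_0]$ and then let $u_0\to\infty$. This gives
$$\mathbb E\int_I\big|h(s)/\sqrt p-\sqrt{2\pi}\,w(s)\big|\,ds\to0 .$$
Let $w_0=\min_Iw$. If $p$ is large and $p/d$ is small, the integral is at most $w_0|I|/2$ with probability at least $3/4$. On that event, $\int_Sh\ge w_0|I|\sqrt p/2$ for every $S$ with $|S|\ge|I|/2$. ∎

*Proof of Proposition 2.5.* Suppose $U,U'\in\mathcal F_\alpha$ have the same derivatives at $0$ up to order $\alpha$. By (16) and (17) below, $\|\nabla U-\nabla U'\|_{L^2(\mu)}\le2\epsilon/d$. By (2),
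$$\tfrac d{dt}|x_U-x_{U'}|_M\le-\rho|x_U-x_{U'}|_M+C|(\nabla U-\nabla U')(\theta_U)|.$$
Integrating from $-\infty$ proves the first claim.

For the second claim, let $p$ be the largest even integer not exceeding $c'\alpha$, where $c'$ is a small constant. It is large because $\alpha\ge\log d$. Apply Lemma 2.6 with $H(z)=(z\cdot z)^{p/2}$ and $\lambda'=(\pi/2-p^{-1/2})/\sqrt d$. Then
$$U_1(x)=U_0(x)+a'\sin^p(\lambda'|x|),\qquad a'=\frac{\delta d}{50p},$$
lies in $\mathcal F_\alpha$ and agrees with $U_0$ at the origin up to order $p-1$. Let $\mu_0,\mu_1$ be the two targets.

The function $h(x)=x\cdot\nabla U_1(x)$ satisfies $|h(x)-h(x')|\le L(|x|+|x'|)|x-x'|$. Integration by parts gives $\int h\,d\mu_1=d$. With $u=\lambda'|g|$ and $g\sim\mu_0$, it follows that
$$a'p\,\mathbb E[u\sin^{p-1}u\cos u]=\int h\,d\mu_0-\int h\,d\mu_1\le C\sqrt d\;\mathrm{Wass}_2(\mu_0,\mu_1).$$
Now $\|u-(\pi/2-p^{-1/2})\|\le Cd^{-1/2}$ and $\sqrt p\,|\sin^{p-1}u\cos u|\le1$. So $\sqrt p\,\mathbb E[u\sin^{p-1}u\cos u]\to\frac\pi2e^{-1/2}$ as $p\to\infty$ and $p/d\to0$. Hence $\mathrm{Wass}_2(\mu_0,\mu_1)\ge c\sqrt{d/p}>2$ if $c'$ is small. A sampler with $r<p$ has the same output law for both potentials, so its error exceeds $1$ for one of them. ∎

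## Appendix B. Details of the Upper Bound

For a vector field $u$, write $\nabla^*u=\nabla U\cdot u-\operatorname{div}u$. This is the adjoint of $\nabla$ in $L^2(\mu)$.

**Lemma B.1.** *Assume H1. For vector-valued polynomials $f$ and polynomial vector fields $u$ of degree at most $n$,*
$$\|\nabla f\|\le\sqrt{Ln}\,\|f\|,\qquad\|\nabla^*u\|\le\sqrt{L(n+1)}\,\|u\|$$
*in $L^2(\mu)$. If $n\le d$, then also $\big\||\theta|f\big\|\le(3\sqrt{Ld}/m)\|f\|$. For the standard Gaussian measure, the first two bounds hold with $L=1$.*

*Proof.* The relation $\partial_i\partial_j^*=\partial_j^*\partial_i+\partial_{ij}U$ gives Bochner's identity
$$\|\nabla^*u\|^2=\int\Big(\sum_{i,j}\partial_iu_j\,\partial_ju_i+\langle u,\nabla^2U\,u\rangle\Big)d\mu\le\|\nabla u\|^2+L\|u\|^2 .$$
So the first bound at degree $n$ implies the second at degree $n$. For scalar $f$ of degree $n+1$, the second then gives
$$\|\nabla f\|^2=\langle f,\nabla^*\nabla f\rangle\le\sqrt{L(n+1)}\,\|f\|\,\|\nabla f\|.$$
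This is the first bound at degree $n+1$, and it extends to vector-valued $f$ by summing squares. Induction from $n=0$ proves both bounds. Only the upper bound on $\nabla^2U$ enters, which gives the Gaussian case.

For the third bound, integration by parts gives
$$m\big\||\theta|f\big\|^2\le\int(\theta\cdot\nabla U)|f|^2d\mu\le d\|f\|^2+2\sqrt{Ld}\,\|f\|\,\big\||\theta|f\big\|.$$
Solving this quadratic inequality proves the claim. ∎

Let $U\in\mathcal F_\alpha$ with $\ell\le\alpha\le d$. Write $\nabla U=F+R$, where $F$ is the Taylor polynomial of $\nabla U$ of degree $\alpha-1$ at $0$. By H2,
$$|R(\theta)|\le R^*(\theta):=\epsilon\,|\theta|^\alpha(C_*d)^{-\alpha/2}.\tag{16}$$
Apply the third bound of Lemma B.1 successively to $f,\ \theta\otimes f,\dots,\theta^{\otimes(\alpha-1)}\otimes f$. Since $9L/(m^2C_*)\le e^{-2}$,
$$\|R^*f\|\le\epsilon e^{-\alpha}\|f\|\le(\epsilon/d)\|f\|\qquad\text{if }\deg f\le d-\alpha .\tag{17}$$

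*Proof of Lemma 2.12.* With adjoints taken in $L^2(\nu)$, the generator of the flow $\bar x$ is
$$\mathcal A=\nabla_{v_1}^*\nabla_\theta-\nabla_\theta^*\nabla_{v_1}+\gamma\sum_{i=1}^{P-2}\big(\nabla_{v_{i+1}}^*\nabla_{v_i}-\nabla_{v_i}^*\nabla_{v_{i+1}}\big).\tag{18}$$
Indeed, the second derivatives cancel in each difference. Acting componentwise, define
$$f_0=F,\qquad e_j=R\cdot\nabla_{v_1}f_j,\qquad f_{j+1}=\mathcal Af_j+e_j .$$
Adding $e_j$ replaces the coefficient $\nabla U$ in $\mathcal A$ by $F$. So $f_j$ is a polynomial of degree at most $(j+1)(\alpha-1)$ in $\theta$ and at most $j$ in $v$.

Apply Lemma B.1 in one block of variables at a time. Each of the first two terms of (18), applied to $f_j$, has norm at most $(j+1)\sqrt{L\alpha}\,\|f_j\|$. Each remaining term has norm at most $\gamma(j+1)\|f_j\|$. For $j<\ell$, the assumption $2\ell\alpha\le d$ allows the use of (17), which gives $\|e_j\|\le(\epsilon/d)\sqrt j\,\|f_j\|$.

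With $\Omega=2\sqrt{L\alpha}+2\gamma P+1$, we conclude that
$$\|f_j\|\le j!\,\Omega^j\|f_0\|\quad(j\le\ell),\qquad\|f_0\|\le\sqrt{Ld}+1 .$$

Let $T(t)=\sum_{j<\ell}f_j(\bar x(0))\,t^j/j!$. Since $\frac d{dt}f_j(\bar x)=(f_{j+1}-e_j)(\bar x)$, repeated integration gives
$$\bar g(t)-T(t)=R(\bar\theta(t))+\int_0^t\frac{(t-s)^{\ell-1}}{(\ell-1)!}f_\ell(\bar x(s))\,ds-\sum_{j<\ell}\int_0^t\frac{(t-s)^j}{j!}e_j(\bar x(s))\,ds .$$
Each $\bar x(s)$ has law $\nu$, and $\eta\le c/\sqrt\alpha$ ensures $\eta\Omega\le1/e$. For $t\le\eta$, the $L^2$ norm of the right side is therefore at most
$$\frac\epsilon d+\|f_0\|\Big(e^{-\ell}+\frac\epsilon d\sum_{j\ge0}e^{-j}\Big)\le\frac{C\epsilon}{\sqrt d}.\qquad∎$$

*Proof of Lemma 2.13.* Number the blocks of $x$ from $0$ to $P-1$, and put $u_n=\sup_{t\le\eta}\|x_n(t)-\bar x_n(t)\|$. Subtracting the two equations gives
$$u_0\le\eta u_1,\qquad u_n\le C\eta(u_{n-1}+u_{n+1})\quad(1\le n\le P-2),\qquad u_{P-1}\le C\eta u_{P-2}+C\sqrt{d\eta}.$$
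For small $\eta$, induction on $n$ absorbs the term $u_{n-1}$ and gives $u_n\le C\eta u_{n+1}$ for $n\le P-2$. The last inequality then yields $u_{P-1}\le C\sqrt{d\eta}$. Hence $u_0\le C\eta^{P-1}\sqrt{d\eta}$. ∎
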